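# Opportunistic Scheduling with Flow-Level Deadlines over Independent Block Fading: Θ(log\* M) Carriers Replace Knowledge of the Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many downloads are useful only if the whole file arrives before a deadline. We study how much a base station loses because it cannot see future requests and future channel states. We analyze the slotted system itself, with no time-scale separation and no approximation of the capacity region. Arrival times, deadlines, file sizes and fading laws are arbitrary. Each user's law is known, and rates are independent across users, slots and carriers. Suppose that a prophet, who knows the entire future, meets the deadlines of all $M$ users on one carrier with probability at least $1/2$. We propose a causal threshold policy that, given $M$, is at least as reliable on $O(\log^* M)$ carriers, where $\log^*$ is the iterated logarithm. We prove that $\Omega(\log^* M)$ carriers are necessary in the worst case, even for identical users. A constant number suffices when the rates have log-concave tails, as under Rayleigh fading. Correlation across users can instead force $\Omega(\log\log M)$ carriers.

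## I. Introduction

An opportunistic scheduler gains throughput by serving users when their channels are good. Deadlines limit how long it can wait. In applications such as content precaching and progressive downloading, users come and go, and a partly delivered file may be worthless. The scheduler must therefore decide when to spend poor slots on an unlucky user, without knowing whether better slots or more urgent requests are coming.

Wu, Zhang and Liu [1] studied this problem at the flow level. They proved that a laxity-based policy, L²HPR, is asymptotically optimal in underloaded systems: it meets all deadlines whenever an off-line policy does. Their theorem needs a common deadline and the polymatroid capacity region of [2]. It also needs time-scale separation, under which the fading averages out and future channel states play no role. For the slotted system they proposed heuristics and evaluated them by simulation. Later work [3] attains a lower bound on the violation probability in a large-system regime. Deadline problems without averaging have been analyzed for a single user [4], [5] and for erasure broadcast channels [6]. The global deadline outage probability of [6] is the criterion we use.

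In machine-job scheduling, an online policy is commonly measured by the extra resources it needs to match an off-line one [7], [8]. The stochastic counterpart is the competition complexity of prophet inequalities. It asks how many independent copies of an instance a causal decision maker needs to approach a prophet who has one copy. Doubly logarithmic bounds are known for selecting a single item [9], [10]. Our problem differs in that every user must collect enough slots, the users compete for them, and their windows are arbitrary and revealed online.

In this paper, we determine the worst-case number of carriers that replaces knowledge of the future, up to a constant factor. We assume known fading laws, rates that are independent across users, slots and carriers, and a prophet who succeeds with probability at least $1/2$.

- We propose the Threshold-Ladder (TL) policy. It is as reliable as the prophet on $O(\log^*\min\{Q,W_{\max}\})$ carriers (Theorem 1). Here $Q$ is a known bound on the number of simultaneous users, for example $M$, and $W_{\max}$ is the longest window. The bound does not depend on how small the prophet's outage probability is.
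- Every causal policy needs $\Omega(\log^* M)$ carriers on some instances with identical users (Theorem 2). Hence no constant suffices for all fading laws.
- A constant suffices for rates with log-concave tails, and $\Theta(r)$ is the worst case for channels with $r$ positive rates (Theorem 3).
- If independence across users is dropped, $\Omega(\log\log M)$ carriers can be necessary (Theorem 4).

To our knowledge, no earlier policy for the slotted multi-user system has such a guarantee for arbitrary requests and fading laws. Our constants are large and are not optimized.

## II. System Model

### A. Traffic and Channel Model

A base station (BS) serves users $\mathcal I=\{1,\dots,M\}$ in slots $0,1,2,\dots$ User $i$ has an integer arrival time $A_i\ge0$, a file size $F_i>0$ and an integer deadline $D_i>A_i$. Its *window* is $\{A_i,\dots,D_i-1\}$, of length $W_i=D_i-A_i$. Let $W_{\max}=\max_iW_i$. The BS knows an upper bound $Q$ on the number of windows that contain any one slot. We allow $Q=\infty$.

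The BS has $K$ carriers. A *block* is a pair consisting of a slot and a carrier. In each block, user $i$ has a rate drawn from a law $\nu_i$ on $[0,\infty)$. Except in Section IV-B, all rates are independent across users and blocks.

### B. Scheduling Process

Each block is given to at most one user, who receives an amount of data equal to its rate in that block. User $i$ is *completed* if it receives at least $F_i$ within its window. A *causal* policy learns $(F_i,D_i,\nu_i)$ at time $A_i$, and learns the rates of a slot when that slot begins.

The *prophet* has one carrier and knows all requests and rates in advance. For $\mathcal S\subseteq\mathcal I$, let $\phi(\mathcal S)$ be the probability that no one-carrier schedule completes all users in $\mathcal S$. Write $\phi=\phi(\mathcal I)$. We call the system *underloaded* if $\phi\le1/2$.

For $x\ge1$, $\log^*x$ denotes the least $s\ge1$ such that $x$ is at most a tower of $s$ twos.

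## III. Order-Optimal Policy in Underloaded Systems

### A. Slot Demand and Threshold Levels

We begin with a normalization. The policy treats each slot as three consecutive slots with $\lfloor K/3\rfloor$ carriers each. This triples all arrival times and deadlines and leaves $Q$ unchanged. On one carrier, the tripled instance contains three independent copies of the original one. Its outage probabilities $\phi'$ therefore satisfy

$$\phi'(\mathcal S)\le\phi(\mathcal S)^3.\tag{1}$$

All definitions and lemmas in this section refer to the tripled instance.

Fix a user and drop its index. Let $Z$ be its rate divided by its file size, and let $Z_1,\dots,Z_W$ be the values of $Z$ in its window on one carrier.

**Definition 1 (Slot Demand).** The slot demand $N$ is the least number of the values $Z_1,\dots,Z_W$ whose sum is at least 1. If their total is less than 1, then $N=\infty$. We set

$$Y=\min\{N,W\},\qquad \psi(\lambda)=\ln\mathbf E e^{\lambda Y},\qquad \mu=\max\{\mathbf EY,\,W/Q\}.$$

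The user is *admitted* if $\mathbf P(N=\infty)\le1/8$.

By (1), every user of an underloaded system is admitted. From now on the fixed user is admitted.

Let $\ell$ be the largest integer $\ell\ge0$ with $2^\ell\le W/(8\mu)$, or $\ell=0$ if there is none. For each *level* $j=0,\dots,\ell$, put

$$m_j=2^{j-\ell+1}W,\qquad Z^{(j)}=Z\cdot\mathbf 1\{Z\ge1/m_j\}.$$

Then $m_\ell=2W$ and $2\le m_0\le32\mu$. Moreover,

$$\mathbf P(N>m_j/2)\le2^{-j-3}.\tag{2}$$

Indeed, $N>m_j/2$ implies $Y\ge m_j/2$. If $W\ge8\mu$, then $m_0\ge16\mu$ and (2) follows from Markov's inequality. Otherwise $\ell=0$ and (2) is the admission condition.

**Definition 2 (Level Exponent).** Let

$$\Phi_j(\theta)=-W\ln\mathbf Ee^{-\theta Z^{(j)}},\qquad \kappa_j=\sup\{\theta\ge0:\Phi_j(\theta)\ge\theta/32\},\qquad H=\sum_{j=0}^{\ell}\frac1{\kappa_j}.$$

In the language of effective capacity [11], $\kappa_j$ is the QoS exponent of the thresholded channel at the rate $1/(32W)$. It may be infinite, and it is nondecreasing in $j$. Since $\Phi_j$ is concave and $\Phi_j(0)=0$, we have $\Phi_j(\theta)\ge\theta/32$ for every finite $\theta\le\kappa_j$.

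The first lemma ties these exponents to the prophet's demand.

**Lemma 1.** Let $0\le j\le\ell$ and $\theta_j=2(j+2)$.

a) $\Phi_j(\theta_j)>\theta_j/4$. In particular, $\kappa_j\ge\theta_j\ge4$.

b) $\lambda m_j\le\kappa_j+2\psi(\lambda)$ for all $\lambda\ge0$, and $\mathbf P(N=\infty)\ge e^{-\kappa_\ell/2}$.

*Proof.* Suppose that $\theta\ge4$ and $\Phi_j(\theta)\le\theta/4$. Let $S=\sum_{t=1}^WZ_t^{(j)}$. Then

$$e^{-\theta/4}\le\mathbf Ee^{-\theta S}\le\mathbf P(S<1/2)+e^{-\theta/2}.$$

If $S<1/2$, any set of at most $m_j/2$ slots carries less than $1/2+1/2$, so $N>m_j/2$. Hence

$$\mathbf P(N>m_j/2)\ge\tfrac12e^{-\theta/4}.\tag{3}$$

For $\theta=\theta_j$ this would contradict (2), because $\sqrt e<2$. This proves a).

If $\kappa_j$ is finite, then $\Phi_j(\kappa_j)=\kappa_j/32$, and (3) gives $\mathbf P(N>m_j/2)\ge e^{-\kappa_j/2}$. Thus $\psi(\lambda)\ge\lambda m_j/2-\kappa_j/2$. For $j=\ell$, the event $N>m_\ell/2$ is the event $N=\infty$. For an infinite exponent the claims in b) are trivial. ∎

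The iterated logarithm enters through the next lemma. Lowering the threshold either adds many small rates, which are very reliable, or adds almost nothing. In the second case the old threshold must already have been reliable.

**Lemma 2.** $H\le3\log^*\min\{Q,W\}$.

*Proof.* If $\ell=0$, then $H\le1/4$. So let $\ell\ge1$, which implies $W\ge8\cdot2^\ell\ge\theta_\ell$.

Fix $k\le\ell$. For $k\le j\le\ell$, let $U_j=Z^{(j)}-Z^{(k)}$, which lies in $[0,1/m_k)$. Let $j^*$ be the largest such $j$ with $W\mathbf EU_j\le1/16$.

For $j>j^*$, the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ gives

$$\Phi_j(m_k)\ge W\,\mathbf E\big[1-e^{-m_kU_j}\big]\ge m_k/32 .$$

Hence $\kappa_j\ge m_k\ge2^k$.

We next claim that $\kappa_k\ge\theta$, where $\theta=\theta_{j^*}$. Otherwise $\Phi_k(\theta)<\theta/32$, and

$$\mathbf Ee^{-\theta Z^{(j^*)}}\ge\mathbf Ee^{-\theta Z^{(k)}}-\theta\,\mathbf EU_{j^*}\ge1-\frac{3\theta}{32W}.$$

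Since $\theta\le W$, this gives $\Phi_{j^*}(\theta)\le3\theta/16$, contrary to Lemma 1a).

The levels $k,\dots,j^*$ therefore contribute at most $1/2$ to $H$. The levels with $j^*<j<2^k$ contribute at most 1. So the levels in $[k,2^k)$ contribute at most $3/2$.

Apply this with $k=0,1,2,4,16,\dots$ Since $\ell<\min\{Q,W\}$, at most $1+\log^*\min\{Q,W\}$ such ranges cover all levels. ∎

### B. Design of the Threshold-Ladder Policy

As in L²HPR [1], a user who falls behind receives more resource. Here it does so by lowering its threshold, and it raises the threshold again after catching up.

Define the *quotas*

$$w_0=2,\qquad w_j=\max\{w_{j-1}/2,\ 8/\kappa_j\}\quad(1\le j\le\ell).$$

Let $\ell'=\ell+\lceil3/w_\ell\rceil$. We add levels $\ell+1,\dots,\ell'$, each with the same $m_j$, $Z^{(j)}$, $\kappa_j$ and $w_j$ as level $\ell$.

**Definition 3 (Ladder).** A user responds to the blocks offered to it in a sequence of *trials*, starting at level 0. In a trial at level $j$, it accepts a block if and only if $Z\ge1/m_j$.

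- The trial *succeeds* as soon as the values accepted in it sum to at least $w_j$. The next trial is at level $j-1$.
- The trial *fails* if this has not happened after $\lceil64Ww_j\rceil$ offers. The next trial is at level $j+1$. After a failure at level $\ell'$, the user *gives up*.

The ladder stops as soon as all accepted values sum to at least 1. The trial in which this happens counts as neither a success nor a failure. Since $w_0>1$, there is no success at level 0.

**Definition 4 (TL Policy).** Every admitted user runs its ladder. The BS processes the blocks one at a time, in order of time. It offers each block to the users whose windows are open and whose ladders are still running, until one accepts. Offers are made in increasing order of window length, with ties broken by index.

The policy is deterministic and causal. A user's parameters depend only on its own request, its own law and $Q$.

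### C. Order Optimality of the Threshold-Ladder Policy

We first examine one ladder in isolation. It needs few offers, and its consumption is controlled by the prophet's demand in all exponential moments at once.

**Lemma 3.** Let $\Gamma\ge20(H+1)$. Run the ladder on an infinite i.i.d. sequence of copies of $Z$, and let $\hat N$ be the number of offers it accepts.

a) The ladder stops within $65\Gamma W$ offers.

b) It gives up with probability at most $\mathbf P(N=\infty)^2$.

c) For all $\lambda\ge0$,
$$\ln\mathbf Ee^{\lambda\hat N/24}\le\Gamma\big(\psi(\lambda)+\lambda W/Q\big).$$

The proof is in Appendix A.

We now turn to contention. Fix $\Gamma=20(1+\max_iH_i)$, where the maximum is over admitted users.

The policy reads a rate only when it makes the corresponding offer. No rate is read twice, and the rates already read determine which one is read next. We may therefore generate the process by giving each user its own i.i.d. sequence, independent of the others, and revealing one entry per offer. Let $\hat N_i$ be the consumption of user $i$'s ladder on its whole sequence. The variables $\hat N_i$ are independent. In the actual system each user executes an initial part of this run, so it takes at most $\hat N_i$ blocks.

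Fix a set $\mathcal S$ of users with $\phi':=\phi'(\mathcal S)\le1/8$. All of its members are admitted.

**Definition 5 (Box).** For integers $h,a\ge0$, the box $B=(h,a)$ has width $\Delta_B=2^h$. Its members are the users $i\in\mathcal S$ with $W_i\le2^h$ and $a2^h\le A_i<(a+1)2^h$. Let

$$S_B=\sum_{i\in B}Y_i,\qquad \hat S_B=\sum_{i\in B}\hat N_i,\qquad p_B=\mathbf P(S_B>10\Delta_B).$$

The windows of the members of $B$ lie within $2\Delta_B$ consecutive slots. Hence $\sum_{i\in B}W_i/Q\le2\Delta_B$. Also, whenever the prophet can complete $\mathcal S$, we have $S_B\le2\Delta_B$ for every box. In particular $p_B\le\phi'$. The next lemma allows a union bound over all boxes with no dependence on their number.

**Lemma 4.** $\sum_Bp_B\le7\phi'$.

The proof is in Appendix B. That proof and the next one use the stop-and-restart argument of Hoffmann-Jørgensen [12].

**Lemma 5.** For every box, $\mathbf P(\hat S_B>650\Gamma\Delta_B)\le p_B^2$.

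*Proof.* Write $\Delta=\Delta_B$, and take any $q>0$ with $p_B\le q\le1/8$. Add up the $Y_i$, $i\in B$, in a fixed order. Each time the running sum exceeds $10\Delta$, restart it from zero.

Each finished piece has sum at most $11\Delta$, because $Y_i\le\Delta$. Given the past, a further piece is finished with probability at most $q$, because the remaining terms are independent of the past. Thus $\mathbf P(S_B>11k\Delta)\le q^k$.

With $\lambda=\ln(1/q)/(22\Delta)$, it follows that

$$\mathbf Ee^{\lambda S_B}\le\sum_{k\ge0}q^kq^{-(k+1)/2}=\frac{q^{-1/2}}{1-\sqrt q}\le\frac1q .$$

So $\sum_{i\in B}\psi_i(\lambda)\le22\lambda\Delta$. By independence and Lemma 3c), $\ln\mathbf Ee^{\lambda\hat S_B/24}\le24\Gamma\lambda\Delta$. Markov's inequality and $\Gamma\ge20$ give

$$\mathbf P(\hat S_B>650\Gamma\Delta)\le e^{-3\Gamma\lambda\Delta}\le q^2.$$

Take $q=p_B$, or let $q\to0$ if $p_B=0$. ∎

We can now state the guarantee, in terms of the original instance. Let $\mathcal N_i$ be the set of users, including $i$, whose windows meet the window of $i$ and are no longer than it.

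**Theorem 1.** There is an absolute constant $C$ such that the following holds for every instance with independent rates and every $K\ge C\log^*\min\{Q,W_{\max}\}$.

a) If $\phi\le1/2$, the TL policy completes all users with probability at least $1-\phi$.

b) Whatever the value of $\phi$, each user $i$ with $\phi(\mathcal N_i)\le1/2$ is completed with probability at least $1-\phi(\mathcal N_i)$.

*Proof.* We show that both claims hold whenever

$$\lfloor K/3\rfloor\ge4000\,\Gamma.\tag{4}$$

By Lemma 2, a suitable $C$ ensures (4).

Take $\mathcal S=\mathcal I$ for a) and $\mathcal S=\mathcal N_i$ for b), and pass to the tripled instance. By (1), $\phi'\le1/8$. Call an outcome *good* if no ladder in $\mathcal S$ gives up on its sequence and $\hat S_B\le650\Gamma\Delta_B$ for every box.

The events $\{N_k=\infty\}$, $k\in\mathcal S$, are independent, and each of them defeats the prophet. Each therefore has probability at most $\phi'$, and their probabilities sum to at most $-\ln(1-\phi')\le2\phi'$. By Lemmas 3b), 4 and 5, the outcome fails to be good with probability at most

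$$\sum_{k\in\mathcal S}\mathbf P(N_k=\infty)^2+\sum_Bp_B^2\le9\phi'^2\le9\phi(\mathcal S)^6\le\phi(\mathcal S).$$

Consider a good outcome and a user $i$ with $\mathcal N_i\subseteq\mathcal S$. We count the blocks denied to $i$, as in Graham's analysis of list scheduling [13]. Let $\Delta$ be the power of two with $W_i\le\Delta<2W_i$.

A user who can take a block ahead of $i$ belongs to $\mathcal N_i$ and arrives less than $\Delta$ slots before or after $A_i$. It therefore lies in one of at most three boxes of width $\Delta$. Together these users take at most $1950\Gamma\Delta<3900\Gamma W_i$ blocks.

By (4), more than $100\Gamma W_i$ blocks of the window remain. Each is offered to $i$ if its ladder is still running. By Lemma 3a), the ladder stops before the deadline. It does not give up, so $i$ is completed. ∎

Part b) protects a user from overload at other times and from overload caused by longer flows. If the requests are random and independent of the channel draws, the theorem applies conditionally on the requests.

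We now show that the growth rate in Theorem 1 is necessary. In the construction, each rate is much lower than the previous one, and is affordable only for a tiny fraction of the users. The prophet knows at once who these users are. A causal policy discovers them one rate at a time. A similar tower of shrinking populations appears in parallel load balancing [14].

**Theorem 2.** Fix $\varepsilon\in(0,1/2)$ and $\rho\ge1$. For all sufficiently large $M$, there is an instance with $M$ identical users, independent rates, $W_{\max}=O(M)$ and $\phi\le\varepsilon$ with the following property. Every causal policy with $K\le(\log^*M)/1024$ carriers completes all users with probability at most $\varepsilon$. This holds even if the policy is randomized, may time-share blocks, and has all its rates multiplied by $\rho$.

*Proof.* Let $t_0=0$, let $t_1$ be a large integer depending only on $\varepsilon$ and $\rho$, and let $t_{j+1}=2^{t_j}$ for $j\ge1$. Let $r$ be the largest index with $t_r\le M$. Then $r\ge\log^*M-\log^*t_1$.

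All users arrive at time 0 with file size 1 and deadline $D=2t_1^2M$. The rate equals $1/t_j$ with probability $16t_j/D$, for $j=1,\dots,r$, and is 0 otherwise. The probability of a rate of at least $1/t_j$ is at most $32t_j/D\le1/2$.

*The prophet.* It handles the users in turn. Each user inspects the first $D/2$ unassigned slots. It finds the least $j$ such that at least $t_j$ of them have rate $1/t_j$, and takes $t_j$ of these.

Which slots are inspected depends only on the rates of earlier users. We may therefore draw the inspected rates in advance. This defines i.i.d. demands $T_1,\dots,T_M$, with $T_i=\infty$ if no $j$ qualifies. The procedure succeeds if $\sum_iT_i\le D/2$.

By the Chernoff bound,

$$\text{a binomial variable with mean }8k\text{ is less than }k\text{ with probability at most }e^{-3k}.\tag{5}$$

Hence $\mathbf P(T_i=\infty)\le e^{-3t_r}$, and

$$\mathbf E[T_i;\,T_i<\infty]\le t_1+\sum_{j\ge1}t_{j+1}e^{-3t_j}\le t_1+1.$$

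Since $M<2^{t_r}$, Markov's inequality gives $\phi\le e^{-2t_1}+(t_1+1)/t_1^2\le\varepsilon$.

*A causal policy.* We prove the claim whenever $512K\le r-1$. For large $M$ this follows from the hypothesis. Divide the $D$ slots into $r-1$ consecutive, possibly empty, epochs of at most $\lfloor D/(256K)\rfloor$ slots each. An epoch has at most $D/256$ blocks.

Call a user *unlucky* in epoch $j$ if none of its rates in that epoch, before multiplication by $\rho$, is at least $1/t_j$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this has probability at least $e^{-t_j/4}$.

Let $\mathcal U_0=\mathcal I$. Let $\mathcal U_j$ consist of the users of $\mathcal U_{j-1}$ who are unlucky in epoch $j$ and receive less than $2^{-j}$ data in it. Put $u_j=Me^{-t_j/2}$. We show inductively that $|\mathcal U_j|\ge u_j$, except with small probability.

By causality, $\mathcal U_{j-1}$ is independent of the rates in epoch $j$. Condition on a past with $|\mathcal U_{j-1}|\ge u_{j-1}$. The number of unlucky members of $\mathcal U_{j-1}$ is then binomial, with mean at least $u_{j-1}e^{-t_j/4}\ge4u_j$. By Chebyshev's inequality, it is at least $2u_j$ except with probability at most

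$$1/u_j\le(\sqrt e/2)^{t_j},$$

where we used $M\ge t_{j+1}$.

The unlucky users together receive at most $\rho t_1^2M/t_{j+1}$ data in the epoch. So at most $2^j\rho t_1^2M2^{-t_j}$ of them receive $2^{-j}$ or more. Since $2>\sqrt e$, this number is at most $u_j$ for every $j$ once $t_1$ is large. Hence $|\mathcal U_j|\ge u_j$.

Thus $\mathcal U_{r-1}$ is nonempty except with probability at most $\sum_{j\ge1}(\sqrt e/2)^{t_j}\le\varepsilon$. Its members receive less than 1 in total and miss the deadline. ∎

## IV. Practical Fading Laws and Correlated Channels

### A. Practical Fading Laws

The law in Theorem 2 has huge gaps between its rates. For common channel models, the same policy needs a number of carriers that does not depend on the traffic at all.

**Theorem 3.** For independent rates, the conclusions of Theorem 1 also hold in each of the following cases, where $C'$ is an absolute constant.

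a) $K\ge C'$, and each user's tail function $x\mapsto\nu_i([x,\infty))$ is log-concave.

b) $K\ge C'r$, and each user has at most $r$ distinct positive rates. The linear dependence on $r$ is necessary in the worst case.

*Proof.* By (4), it suffices to bound $H$ for each admitted user of the tripled instance.

a) We may assume $\ell\ge1$. Let $G(z)=\mathbf P(Z\ge z)$. Log-concavity and $G(0)=1$ give $G(z/2)\ge\sqrt{G(z)}$. Put $\theta=\sqrt W$ and $z=\max\{1/\theta,1/m_0\}$.

Suppose first that $WG(z)\ge1/4$. Since $z/2\ge1/m_1$ and $\theta z/2\ge1/2$,

$$\Phi_1(\theta)\ge(1-e^{-1/2})\,WG(z/2)\ge(1-e^{-1/2})\sqrt W/2\ge\theta/32.$$

Suppose instead that $WG(z)<1/4$, and let $U=Z^{(0)}\mathbf 1\{Z<z\}$. By Lemma 1a), $\Phi_0(4)>1$. Hence

$$\tfrac12\le W\,\mathbf E\big[1-e^{-4Z^{(0)}}\big]\le4W\mathbf EU+\tfrac14 ,$$

so $W\mathbf EU\ge1/16$. In particular $U$ is not identically zero, which forces $z=1/\theta$. Then $\theta U\le1$, and $\Phi_0(\theta)\ge W\theta\,\mathbf EU/2\ge\theta/32$.

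In both cases $\kappa_1\ge\sqrt W$. Since $W\ge8\cdot2^\ell$, we get $H\le1/4+\ell/\sqrt W\le1$.

b) No $Z^{(j)}$ is almost surely zero, since $\kappa_j>0$. So the levels split into at most $r$ intervals on which $Z^{(j)}$ does not change. On an interval that ends at $j$, every exponent equals $\kappa_j\ge2(j+2)$. Each interval thus contributes at most $1/2$, and $H\le r/2$.

For necessity, take $M=t_r$ in the proof of Theorem 2. That law has $r$ positive rates and requires $K>(r-1)/512$. ∎

Part a) covers the Rayleigh model simulated in [1], with arbitrary mean SINRs. For bandwidth $b$ and mean SINR $\bar\gamma$, the tail is $\exp(-(2^{x/b}-1)/\bar\gamma)$, which is log-concave.

### B. Correlated Channels

Now let the rate vectors be i.i.d. across blocks, but allow dependence among the users within a block. Theorem 1 then fails for every policy. It fails even for ON/OFF channels, where independent users need only a constant number of carriers.

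**Theorem 4.** For every power of two $M\ge16$, there is an instance with identical requests, correlated ON/OFF channels and $\phi\le1/M$, on which every causal policy with $K$ carriers completes all users with probability $O(K/\log\log M)$.

The proof is in Appendix C.

## V. Conclusion and Future Work

We studied flow-level scheduling with deadlines in the slotted system. For underloaded systems with known laws and independent block fading, knowledge of all future requests and channel states is worth $\Theta(\log^*M)$ carriers in the worst case. It is worth only a constant number under log-concave fading. Per-user thresholds combined with a fixed priority order attain both bounds.

Three questions remain open. The first is to find constants small enough for practice. The second is to treat fading with memory, and to find a matching upper bound for correlated users. The third concerns overloaded systems, where the BS must also choose which users to drop. Theorem 1b) gives a local guarantee there, but it does not compare the number of missed deadlines with the prophet's.

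## Appendix A: Proof of Lemma 3

*Quotas.* Since $\kappa_0\ge4$ and the exponents are nondecreasing, the definitions give

$$w_j/2\le w_{j+1}\le w_j,\qquad m_{j+1}\le2m_j,\qquad \kappa_jw_j\ge8,\qquad m_jw_j\ge4,\qquad Ww_j\ge2.\tag{6}$$

Summing $w_j\le w_{j-1}/2+8/\kappa_j$ gives $\sum_{j\le\ell}w_j\le4+16H$. The added levels contribute at most $3+w_\ell\le5$. Hence $\sum_{j\le\ell'}w_j\le9+16H$.

*Part a).* Let $f_j$ and $s_j$ count the failures and successes at level $j$, with $s_{\ell'+1}=0$. Upward and downward moves between two adjacent levels alternate, starting with an upward move. So $s_{j+1}\le f_j\le s_{j+1}+1$.

The file is still incomplete after every success, so $\sum_js_jw_j<1$. By (6),

$$\sum_jf_jw_j\le2\sum_js_jw_j+\sum_jw_j\le11+16H.\tag{7}$$

A trial at level $j$ uses at most $65Ww_j$ offers. Counting the failures, the successes and the last trial gives at most $65W(14+16H)\le65\Gamma W$ offers.

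*Part b).* Given the past, a trial at level $j$ fails only if $\lceil64Ww_j\rceil$ fresh copies of $Z^{(j)}$ sum to less than $w_j$. For finite $\theta\le\kappa_j$, Chernoff's method bounds this probability by

$$\exp\big(\theta w_j-64w_j\Phi_j(\theta)\big)\le e^{-\theta w_j}.$$

So the trial fails with conditional probability at most $e^{-\kappa_jw_j}$.

Let $X$ be the sum of $\kappa_jw_j$ over all failed trials. It is almost surely finite. Record the outcomes of the trials up to the last failure as a binary word. This word determines the levels visited up to that point, and hence $X$. A given word occurs with probability at most $e^{-X}$.

A word with $k\ge1$ failures has length at most $2k-1$, so there are at most $4^k$ such words. Each has $X\ge8k$. Therefore

$$\mathbf Ee^{X/2}\le1+\sum_{k\ge1}4^ke^{-4k}<2.\tag{8}$$

Giving up requires a failure at each of the levels $\ell,\dots,\ell'$, and hence $X\ge3\kappa_\ell$. By (8) and Lemma 1, its probability is at most

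$$2e^{-3\kappa_\ell/2}\le e^{-\kappa_\ell}\le\mathbf P(N=\infty)^2 .$$

*Part c).* We bound $u=\lambda\hat N/24$ in two ways.

First, a trial at level $j$ accepts at most $m_jw_j+1\le2m_jw_j$ offers. Every trial except the first follows a failure or a success. Using (6) and $s_{j+1}\le f_j$,

$$\hat N\le4m_0+\sum_{j<\ell'}2f_jm_{j+1}w_{j+1}+\sum_j2s_{j+1}m_jw_j\le4m_0+6\sum_jf_jm_jw_j .$$

Lemma 1b) and (7) now give

$$u\le X/4+v,\qquad\text{where } v=\lambda m_0/6+(11+16H)\,\psi(\lambda)/2 .$$

Second, the highest level visited is at most the number of failures, which is at most $X/8$. So every accepted value is at least $2^{-X/8}/m_0$, and $\hat N\le m_02^{X/8}+1$. Hence

$$u\le(\lambda m_0/12)\,e^{X/8}.$$

Combining these bounds with $e^u\le1+ue^u$ and (8), we obtain

$$\mathbf Ee^u\le1+\frac{\lambda m_0}{12}\,e^v\,\mathbf Ee^{3X/8}\le1+\frac{\lambda m_0}6e^v\le e^{v+\lambda m_0/6}.$$

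Finally, $m_0\le32\mu$ and Jensen's inequality give $\lambda m_0\le32(\psi(\lambda)+\lambda W/Q)$. The claim follows because $32/3+(11+16H)/2\le\Gamma$. ∎

## Appendix B: Proof of Lemma 4

Call a set $\mathcal R\subseteq\mathcal S$ *light* if $\sum_{i\in\mathcal R\cap B}Y_i\le2\Delta_B$ for every box $B$. Subsets of light sets are light, and $\mathcal S$ is light whenever the prophet can complete it. So any fixed set fails to be light with probability at most $\phi'$.

The member sets of any two boxes are nested or disjoint. We can therefore order $\mathcal S$ so that every box is a contiguous segment. Scan the users in this order and cut them into *runs*, closing the current run as soon as it is no longer light. The last run may remain open.

Let $V$ be the number of closed runs. When a run closes, the demands of the remaining users are independent of the past. Thus $\mathbf P(V\ge k)\le\phi'^k$, and $\mathbf EV\le\phi'/(1-\phi')$.

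A run without its last user is light, and $Y_i\le\Delta_B$ for $i\in B$. So every run contributes at most $3\Delta_B$ to $S_B$, for every $B$. For a closed run $\mathcal R$, let $\Delta(\mathcal R)$ be the least width of a box that contains it. Then $\sum_{i\in\mathcal R}Y_i\le3\Delta(\mathcal R)$.

Among the runs that meet a box $B$, at most two extend outside it and at most one is open. Therefore

$$S_B\le9\Delta_B+3\sum_{\text{closed }\mathcal R\subseteq B}\Delta(\mathcal R),$$

and so

$$\mathbf 1\{S_B>10\Delta_B\}\le3\sum_{\text{closed }\mathcal R\subseteq B}\frac{\Delta(\mathcal R)}{\Delta_B}.$$

A closed run lies in at most one box of each width, so $\sum_{B\supseteq\mathcal R}\Delta(\mathcal R)/\Delta_B\le2$. Summing over boxes and taking expectations gives $\sum_Bp_B\le6\,\mathbf EV\le7\phi'$. ∎

## Appendix C: Proof of Theorem 4

Place the $M=2^d$ users at the leaves of a complete binary tree. In each block, draw one of the $2M-1$ nodes uniformly at random. The users in its subtree have rate 1, and all others have rate 0. Every user arrives at time 0 with file size 1 and deadline $D=8(2M-1)$.

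For a set $\mathcal S$ of users, let $T(\mathcal S)$ be the union of their paths to the root. A block can serve a member of $\mathcal S$ exactly when its node lies in $T(\mathcal S)$.

*The prophet.* By Hall's theorem, it fails only if some nonempty $\mathcal S$ has fewer than $|\mathcal S|$ such slots. The tree $T(\mathcal S)$ has $k\ge\max\{|\mathcal S|,d+1\}$ nodes, and it is hit $8k$ times in expectation. At most $4^k$ subtrees with $k$ nodes contain the root. By (5),

$$\phi\le\sum_{k>d}(4e^{-3})^k\le1/M .$$

*A causal policy.* We may assume $K\le\sqrt M$, since otherwise the claim is trivial. If $|\mathcal S|=s\ge1$, then

$$|T(\mathcal S)|\le\sum_{y=0}^d\min\{2^y,s\}\le g(s),\qquad\text{where } g(s)=s\log_2(8M/s).$$

When $s$ users are unfinished, define the potential $\Psi(s)=\sum_{K<y\le s}1/g(y)$.

In the next slot at most $K$ users finish, and the expected number that finish is at most $Kg(s)/(2M-1)$. Every term removed from $\Psi$ has $y>\max\{K,s-K\}\ge s/2$, and so $g(y)\ge g(s)/2$. The expected drop of $\Psi$ is therefore at most $2K/(2M-1)$ per slot, and at most $16K$ in total.

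Completing all users requires a drop of $\Psi(M)$. By Markov's inequality, this has probability at most $16K/\Psi(M)$.

For each integer $x$ with $0\le x\le d/2-1$, the terms with $M2^{-x-1}<y\le M2^{-x}$ contribute at least $1/(2(x+4))$ to $\Psi(M)$. Hence $\Psi(M)=\Omega(\log\log M)$. ∎
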